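# METRIC ENTROPY IS THE MEMORY COST OF CONVEX TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing analyses of low-precision training fix a number format and bound how many bits that format needs. Some of these bounds replace the dimension by an $\ell_1$ norm of the gradients, but they do not identify the quantity that governs the cost of training. We identify it for Lipschitz stochastic convex optimization over a Euclidean ball. For every symmetric convex set of possible gradients, the memory needed to train is, up to universal constants, the memory needed just to store an accurate model. This quantity is a metric entropy. One optimizer attains it together with the optimal sample complexity of full-precision SGD. No factor of the dimension and no logarithm is lost, and the result holds in Hilbert space. We also show that four extra bits per fixed-point weight replace the $\ell_1$ norm in the known error floor by a Rademacher average.

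## 1 INTRODUCTION

Training seems to need more precision than inference. A single update is much smaller than the rounding error that a finished model can tolerate, so rounding either erases the update or buries it in noise. The basic theoretical question is how many bits this costs, and whether the cost must grow with the size of the model.

Li et al. (2017) bounded the error floor of stochastically rounded SGD by a multiple of $\delta\sqrt d$, where $\delta$ is the quantization gap and $d$ the dimension. The paper *Dimension-Free Bounds for Low-Precision Training* (Anonymous; DFB below) proved, for smooth and $\mu$-strongly convex objectives,

$$\mathbf E[f(\bar w_T)-f(w^*)]\le \frac{\|w_0-w^*\|_2^2}{2\alpha T}+\frac{\alpha\sigma^2+\delta\sigma_1}{2}+\frac{\delta^2\kappa_1^2\mu}{4}.\tag{1}$$

Here $\alpha$ is the step size, $\sigma$ and $\sigma_1$ bound the gradient noise in $\ell_2$ and $\ell_1$, and $\kappa_1$ is an $\ell_1$ condition number. This shows that the geometry of the gradients matters. However, $\sigma_1$ detects only sparsity. It can equal $\sigma\sqrt d$ even for rank-one matrix gradients, and (1) says nothing about what other optimizers could do.

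We determine the memory cost for every gradient geometry, over all optimizers. Suppose the gradients lie in a set $\mathcal G$, and let $H(\epsilon)$ be the number of bits needed to write down a model that no gradient in $\mathcal G$ can distinguish from the optimum by more than $\epsilon$. Our contributions are as follows.

- We prove that $C\,H(\epsilon/C)$ bits suffice to train at the rate of full-precision SGD, for a universal constant $C$. No optimizer can use fewer than $H(4\epsilon)-1$ bits, however long it runs. Table 1 gives examples.
- We obtain the upper bound from a tree of low-precision modular counters, which also works against adaptive adversaries.
- For ordinary fixed-point weights, we replace $\sigma_1$ by the Rademacher average of $\mathcal G$. For square matrix layers this gives the optimal number of bits per weight up to an additive constant.

**Table 1:** Total bits for error $\epsilon$ when $\|w^*\|_2\le R$ and $\mathcal G$ has Euclidean radius $\sigma$. We write $T=(R\sigma/\epsilon)^2$. The middle column is the better of DFB's linear and logarithmic formats, under DFB's own assumptions.

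| Gradient set $\mathcal G$ | DFB | Theorem 1 |
|---|---|---|
| Euclidean ball | $d\log O(\sqrt T\log d)$ | $O(d\log T)$ |
| $\ell_1$ ball, $T\le d$ | $d\log O(\sqrt T)$ | $O(T\log(2d/T))$ |
| Nuclear ball, $d=p\times p$ | $d\log O(\sqrt T\log d)$ | $O(d\log(1+T/p))$ |
| Sobolev features of order $s$ on $[0,1]^q$ | not applicable | $O_{s,q}(T^{q/2s})$ |
| Arbitrary | $d\log O(\sqrt T\log(1+\sigma_1/\sigma))$ | $C\,H(\epsilon/C)$ |

## 2 RELATED WORK

One line of work analyzes particular low-precision algorithms. Besides Li et al. (2017) and DFB, it includes training without master weights (Nikdan et al., 2026) and scaling laws for stochastic rounding (Wang and Mahoney, 2026). Gradient compression (Alistarh et al., 2017) limits each message but not the state that accumulates the messages.

A second line asks what any algorithm with limited memory can do. The closest result to ours is by Woodworth and Srebro (2019), who show that gradient descent has optimal memory $\Theta(d\log(R\sigma/\epsilon))$ when $\mathcal G$ is a Euclidean ball. Marsden et al. (2022) and Menart et al. (2026) show that much faster convergence from exact gradients requires superlinear memory. We know of no earlier characterization for general $\mathcal G$.

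In several other settings, learning quickly takes more memory than storing the answer. This holds for sparse regression (Steinhardt and Duchi, 2015) and for parities (Raz, 2016). For Gaussian mean estimation under squared error, Wu et al. (2026) prove a gap of order $\log d$. Even approximating many running sums costs logarithmically many bits per sum (Braverman et al., 2020). Our result shows that, for Lipschitz convex losses on a ball, no choice of $\mathcal G$ produces such a gap.

The construction borrows several ideas:

- linear sketches (Alon et al., 1999) and modular measurements (Boufounos, 2012; Wu et al., 2026);
- merging along a tree (Bentley and Saxe, 1980) and control variates (Johnson and Zhang, 2013);
- refreshing a sketch once it has been revealed (Ben-Eliezer et al., 2020);
- the constraint reduction of Cutkosky and Orabona (2018) and the seed reduction of Newman (1991).

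Periodically merging a buffer into quantized weights, as in Theorem 3, is used in practice by Loeschcke et al. (2024).

## 3 DIMENSION-FREE MEMORY BOUNDS

Let $B$ be the unit ball of $\mathbb R^d$ or of a separable Hilbert space. Unmarked norms are Euclidean, and logarithms are base 2. Fix $R>0$ and a compact convex set $\mathcal G=-\mathcal G$ with $\sigma=\max_{g\in\mathcal G}\|g\|>0$.

**Assumption 1.** *The objective $f$ is convex on $RB$, and $w^*$ minimizes it there.*

**Assumption 2.** *A query at $w\in RB$ returns a fresh random vector $\tilde g\in\mathcal G$. Its law depends only on $w$, and its mean is a subgradient of $f$ at $w$.*

Unlike DFB, we need neither smoothness nor strong convexity, but we bound the gradients everywhere and not only in expectation at $w^*$. For a linear predictor with a 1-Lipschitz convex loss, $\mathcal G$ is the symmetric convex hull of the feature vectors.

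**Definition 1.** *Let $\|w\|_{\mathcal G}=\max_{g\in\mathcal G}\langle g,w\rangle$. The storage cost $H(\epsilon)$ is the logarithm of the least number of $\|\cdot\|_{\mathcal G}$-balls of radius $\epsilon$ that cover $RB$.*

The assumptions give $|f(w)-f(w')|\le\|w-w'\|_{\mathcal G}$. So one codebook of $H(\epsilon/2)$ bits contains an $\epsilon$-optimal model for every admissible $f$.

An optimizer *uses $m$ bits* if, between queries, it is in one of $2^m$ states. The state includes its clock and any random seed that it reuses. Computation within a step is unrestricted. The read-only program, including its codebooks, may depend on $(\mathcal G,R,\epsilon)$ and is not charged, just as in Definition 1.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for every $\mathcal G$, every $R$, and every $0<\epsilon\le R\sigma/8$.*

*(a) Some optimizer makes at most $CR^2\sigma^2/\epsilon^2$ queries, uses at most $C\,H(\epsilon/C)$ bits, and returns $\hat w\in RB$ with $\mathbf E[f(\hat w)-f(w^*)]\le\epsilon$ on every problem satisfying Assumptions 1 and 2.*

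*(b) Every optimizer with this error guarantee needs at least $R^2\sigma^2/(128\epsilon^2)$ queries and at least $H(4\epsilon)-1$ bits.*

Thus, up to constants, samples and memory never have to be traded against each other. Part (b) follows from standard arguments. Part (a) is easy for $\ell_2$ and $\ell_1$ balls, where a coordinate grid is a good codebook. Its content is that nothing about $\mathcal G$ is needed beyond the size of a cover.

## 4 NESTED QUANTIZATION

An optimal codebook cannot register a single update, because the update is far smaller than the spacing of the codewords. A linear sketch registers every update, but it raises two problems. Each counter needs logarithmically many bits, and later gradients depend on the sketch through the iterates. We resolve both in the following online setting.

**Theorem 2.** *Let $G\subset\mathbb R^d$ be a symmetric convex body of Euclidean radius $\sigma\ge2$. Let $2^h$ be the largest size of a subset of $G$ with pairwise distances greater than 1. There are a horizon $n\le C\sigma^2$ and a learner, using $Ch$ bits and a private read-only random tape, such that*

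$$\mathbf E\max_{u\in B}\frac1n\sum_{t=1}^n\langle g_t,x_t-u\rangle\le C$$

*against every adversary that chooses $g_t\in G$ after seeing the plays $x_1,\dots,x_t\in\mathbb R^d$. The plays lie in a set of size at most $2^{31h}$ that does not depend on the tape. The constant $C$ is universal.*

The proof of Theorem 1 will remove the tape.

**The tree.** Let $n$ be the least power of two with $n\ge\max(\sigma^2,2^{1000})$. Start from $\log n$ and apply $\ell\mapsto\ell-4\lfloor\ell/20\rfloor$ until the value is at most 1000. List the values visited as $\ell_1<\dots<\ell_K=\log n$, and set

$$L_0=1,\qquad L_k=2^{\ell_k},\qquad \lambda_k=2^{\lfloor\ell_k/20\rfloor},\qquad F_k=L_k/L_{k-1}.$$

Then $800\le\ell_1\le1000$, and

$$\lambda_k^{20}\le L_k\le\lambda_k^{21},\quad \lambda_k\ge2^{32}16^k\quad(k\ge1);\qquad F_k=\lambda_k^4,\quad 1.2\le\frac{\ell_k}{\ell_{k-1}}\le1.25\quad(k\ge2).\tag{2}$$

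Level $k$ of the tree divides $\{1,\dots,n\}$ into $L_k$ equal intervals, called nodes. The leaves are single steps. For a node $I$ at level $k$, put

$$y_t=g_t/n,\qquad Y_I=\sum_{t\in I}y_t\in G/L_k.$$

**The codebooks.** Let $S_0=G$ and $r_0=1$. For $k\ge1$ let

$$S_k=(G/L_k)\cap L_k^4B,\qquad r_k=\lambda_k/L_k.$$

Let $\mathcal N_k\ni0$ be a maximal subset of $S_k$ with pairwise distances greater than $r_k$. Every point of $S_k$ is within $r_k$ of $\mathcal N_k$. Each level describes $G$ over a limited range of scales, and convexity lets all the levels share one entropy budget.

**Lemma 1.** $\sum_{k=0}^K\log|\mathcal N_k|\le31h$.

**The counters.** Each non-root node $I$ estimates $\langle a,Y_I\rangle$ for a list of Gaussian vectors $a$, called probes. It draws some probes of its own and also tracks a random half of its parent's probes.

When $I$ ends, it decodes an estimate $\hat Y_I\in\mathcal N_k$ from its own probes. This estimate is too coarse for the parent, so $I$ uses the inherited counters to correct it without bias. The remaining errors cancel across siblings. The parent's probes have no effect on $\hat Y_I$, so the adversary learns nothing about them. Algorithm 1 in Appendix A gives the details.

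Call a node $I$ at level $k\ge1$ *large* if $\|Y_I\|>L_k^2$. Call it *tame* if neither it nor any descendant is large, and put $\Delta_I=(Y_I-\hat Y_I)\mathbf 1[I\text{ is tame}]$.

**Lemma 2.** *Every node $I$ at level $k\ge1$ satisfies $\mathbf E\|\Delta_I\|^2\le36\lambda_k^2r_k^2$.*

The learner runs one gradient method per level on these estimates and plays the sum. Finer levels use slightly larger step sizes, and their extra gain absorbs the estimation errors. Decoding can fail above a large node, but the gain from that node pays for all such failures.

**Fixed point.** Theorem 1 loses a constant factor in the number of bits. For standard fixed-point weights, a simpler method adds only a constant number of bits per weight. Define

$$\rho=\mathbf E\|s\|_{\mathcal G},\qquad s\text{ uniform on }\{-1,1\}^d.$$

The $\ell_1$ radius of $\mathcal G$ is $\sigma_1=\max_s\|s\|_{\mathcal G}$, so $\rho\le\sigma_1$.

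**Theorem 3.** *Let $f$ be convex on $\mathbb R^d$, and let Assumption 2 hold at every $w\in\mathbb R^d$. Suppose $w^*$ lies within the range of the $b$-bit fixed-point format with gap $\delta$. Algorithm 2 stores its iterates in $b+4$ bits per weight, and a uniformly random one of its first $T$ iterates satisfies*

$$\mathbf E[f(\bar w_T)-f(w^*)]\le\frac{\|w_0-w^*\|^2}{2\alpha T}+\frac{\alpha\sigma^2}{2}+C\delta\rho.$$

For example, take a $p\times p$ layer with entries bounded by $p^{-1/2}$ and gradients of nuclear norm at most 1. Here $\sigma_1=p$ but $\rho=O(\sqrt p)$. An error floor of $\delta\sigma_1$ calls for $\log(\sqrt p/\epsilon)$ bits per weight. Theorem 3 needs $\log(1/\epsilon)+O(1)$, which is optimal (Appendix B).

## 5 CONCLUSION

For Lipschitz convex training on a Euclidean ball, the quantity that replaces the dimension is the metric entropy $H$. It determines the memory of the best optimizer for every gradient set, with only a constant-factor loss in samples. The result concerns memory alone: the constants in our proof are very large, and decoding may take exponential time. Efficient versions, a leading constant of 1 for general $\mathcal G$, and non-Euclidean domains remain open.

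## REFERENCES

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

Anonymous. Dimension-free bounds for low-precision training. Manuscript.

S. Artstein, V. Milman, and S. Szarek. Duality of metric entropy. *Annals of Mathematics*, 2004.

W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 2014.

O. Ben-Eliezer, R. Jayaram, D. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. *PODS*, 2020.

J. Bentley and J. Saxe. Decomposable searching problems I. *Journal of Algorithms*, 1980.

M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.

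P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Trans. Information Theory*, 2012.

M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.

S. Loeschcke et al. LoQT: Low-rank adapters for quantized pretraining. *NeurIPS*, 2024.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827, 2026.

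I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.

R. Raz. Fast learning requires good memory. *FOCS*, 2016.

J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 1987.

Z. Wang and M. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.

B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

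## A ALGORITHMS

At level $k\ge1$, counters have gap $\delta_k=L_k^{-2}$ and modulus $\Lambda_k=2L_k^4$. Note that $\Lambda_k$ divides $\Lambda_{k+1}$. Let $Q_k$ be unbiased randomized rounding to a neighboring multiple of $\delta_k$, followed by reduction modulo $\Lambda_k$. Let $|\cdot|_k$ denote distance to $\Lambda_k\mathbb Z$.

A node at level $k$ has $s_k$ probes, where $s_0=0$ and $s_k=M_k+s_{k-1}/2$. Here $M_k$ is the least integer that makes $s_k$ even and satisfies

$$M_k\ge840+\frac{4\log|\mathcal N_k|}{\log\lambda_k}.$$

For $k\ge0$, define

$$\alpha_k=2-2^{-k},\qquad \phi_k(x)=\int_0^{\|x\|}\min(\alpha_ks,4^k)\,ds.$$

The gradient $\nabla\phi_k(x)$ is the projection of $\alpha_kx$ onto $4^kB$. It is therefore $\alpha_k$-Lipschitz and has norm at most $4^k$.

**Algorithm 1 (nested quantization).** For $t=1,\dots,n$:

1. Open the nodes that start at $t$, from the top down. Each new node $I$ sets $\hat X_I=0$. If its level $k$ is at least 1, it forms a list of probes $a_{I,1},\dots,a_{I,s_k}$ and sets their counters $c_{I,i}$ to 0.
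   - The first $M_k$ probes are *fresh* independent standard Gaussian vectors.
   - The rest are, in order, the parent's probes in odd positions or those in even positions. A fair coin $\omega_I$ decides which.
2. Play $x_t=-\sum_{k<K}\nabla\phi_k(\hat X_{I_k})$, where $I_k$ is the level-$k$ node containing $t$.
3. Receive $g_t$. For each probe $a$ of the leaf $\{t\}$, set its counter to $Q_K(\langle a,y_t\rangle)$.
4. Process the non-root nodes that end at $t$, from the bottom up. For such a node $J$, with level $k$ and parent $I$:
   - Choose $\hat Y_J\in\mathcal N_k$ to minimize $\sum_{i\le M_k}|c_{J,i}-\langle a_{J,i},\hat Y_J\rangle|_k^2$.
   - Update the counter $c$ of each probe $a$ of $I$. If $J$ inherited $a$ and has counter $c'$ for it, set $c\leftarrow Q_{k-1}(c+2c'-\langle a,\hat Y_J\rangle)$. Otherwise set $c\leftarrow Q_{k-1}(c+\langle a,\hat Y_J\rangle)$.
   - Project $\hat X_I+\hat Y_J$ onto $S_{k-1}$, and replace $\hat X_I$ by the point of $\mathcal N_{k-1}$ nearest to the projection.
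   - Erase the state of $J$.

Ties are broken by fixed rules. Probes and coins are read from the tape when needed. Each rounding uses its own independent variable on the tape, indexed by node, list position and time.

**Algorithm 2 (buffered fixed point).** This algorithm uses the atoms of Lemma 4 below. Its state is a fixed-point vector $w$, initially $w_0$, and a buffer of atoms, initially empty. The iterate $x$ is $w$ plus the sum of the buffer. At each step:

1. Query $\tilde g$ at $x$, and write $\tilde g=\sum_uc_uu$ as in Lemma 4.
2. Independently for each atom $u$, insert $\mathrm{Poisson}(\alpha c_u)$ copies of $-u$. Cancel opposite pairs.
3. If the total size of the buffer exceeds $d$, clip the new $x$ to the representable range, round it without bias to obtain $w$, and empty the buffer.

## B PROOF FOR RESULTS IN TABLE 1

By Theorem 1 it suffices to bound $H$. Replacing $\epsilon$ by $\epsilon/C$ changes each bound by a constant factor.

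*Euclidean ball.* The volume bound gives $H(\epsilon)\le d\log(1+2\sqrt T)$.

*The $\ell_1$ ball.* Here $\|w\|_{\mathcal G}=\sigma\|w\|_\infty$. Round each coordinate of $\sigma w/\epsilon$ toward zero. The result is an integer vector $z$ with $\|z\|_1\le\|z\|^2\le T$, and there are at most $\binom{2d+\lceil T\rceil}{\lceil T\rceil}$ such vectors.

*Nuclear ball.* Here $\|w\|_{\mathcal G}=\sigma\|w\|_{\rm op}$. The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that $H(\epsilon)\le C(R\,\mathbf E\|a\|_{\mathcal G}/\epsilon)^2$ for standard Gaussian $a$. This is $O(pT)$, which suffices when $T\le p$. When $T>p$, first cover $RB$ by $(3\sqrt{T/p})^d$ balls of radius $R\sqrt{p/T}$, and apply the inequality to each.

*Sobolev features.* For $s>q/2$, let $\mathcal G$ be the closed symmetric convex hull of the point evaluations. Then $\|\cdot\|_{\mathcal G}$ is the supremum norm, and $H(\epsilon)=\Theta((R/\epsilon)^{q/s})$ by Birman and Solomyak (1967).

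*The example after Theorem 3.* A $p\times p$ random sign matrix has expected operator norm $O(\sqrt p)$, which bounds $\rho$. The box of weights has volume $(2/\sqrt p)^d$. An operator-norm ball of radius $4\epsilon$ lies in a Euclidean ball of radius $4\epsilon\sqrt p$, so its volume is at most $(C\epsilon/\sqrt p)^d$. The packing argument for Theorem 1(b), applied to the box, then requires $\log(1/\epsilon)-O(1)$ bits per weight.

## C PROOF FOR THEOREMS

We prove the lemmas first. In the analysis of Algorithm 1 we condition on the adversary's own randomness, so that $g_t$ is a function of $x_1,\dots,x_t$.

**Proof of Lemma 1.** By definition, $\log|\mathcal N_0|\le h$. For $k\ge1$, the set $P_k=L_k\mathcal N_k$ lies in $G\cap\lambda_k^{105}B$ and has pairwise distances greater than $\lambda_k$. Since $1.2^{30}>237$, (2) gives $\lambda_{k+30}\ge\lambda_k^{210}$.

Let $k_1<k_2<\cdots$ be the positive levels in one residue class modulo 30. For $z_i\in P_{k_i}$, the point $\sum_i2^{-i}z_i$ lies in $G$ by convexity. Take two different sequences $(z_i)$, let $i$ be the last index at which they differ, and write $\lambda=\lambda_{k_i}$. All earlier $z_j$ have norm at most $\lambda^{1/2}$, and $\lambda\ge16^i$. The two sums are therefore at distance at least

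$$2^{-i}\lambda-2\lambda^{1/2}\ge\lambda^{3/4}-2\lambda^{1/2}>1.$$

Hence $\sum_i\log|P_{k_i}|\le h$. Summing over the 30 classes proves the lemma. ∎

**Proof of Lemma 2.**

*Step 1: independence.* A counter update involves no probe other than its own, except through the decoded vectors of descendants. Whether and where a child lists a probe depends only on the probe's position and the child's coin. By induction from the leaves, $\hat Y_J$ is therefore a function of:

- the gradients in $J$;
- the fresh probes and rounding variables in the subtree of $J$;
- the coins of proper descendants of $J$.

The play $x_t$ is a function of the decoded vectors of nodes that ended before time $t$. By induction on $t$, the gradients through the end of a node $I$ do not depend on the fresh probes or coins of $I$ and its ancestors.

Let $\mathcal F_J$ be generated by all randomness drawn before $J$ is opened. This includes the list of its parent. We obtain three facts.

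(i) The fresh probes of $I$ are independent of the pair $(Y_I,\mathbf 1[I\text{ is tame}])$.

(ii) If $J$ is a child of $I$, each probe of $I$ is a standard Gaussian vector independent of $\Delta_J$.

(iii) The coin $\omega_J$ is independent of $(\mathcal F_J,\Delta_J)$.

*Step 2: counter errors.* We prove the lemma by induction from the leaves, together with the following claim. For each node $I$ at level $k\ge1$ and each position $i$, there is a random variable $Z_{I,i}$, determined by the end of $I$, such that

$$\mathbf E[Z_{I,i}\mid\mathcal F_I,\omega_I]=0,\qquad \mathbf EZ_{I,i}^2\le r_k^2,\tag{3}$$

and such that the final counter satisfies

$$c_{I,i}\equiv\langle a_{I,i},Y_I\rangle+Z_{I,i}\pmod{\Lambda_k}\quad\text{whenever $I$ is tame.}\tag{4}$$

For a leaf, take $Z_{I,i}$ to be the rounding error.

For an internal node, write $a=a_{I,i}$ and $i'=M_{k+1}+\lceil i/2\rceil$. For each child $J$, let $\chi_J\in\{0,1\}$ indicate whether $J$ inherits $a$. If it does, $a$ is in position $i'$. Let $\eta_J$ be the rounding error in the update of $c_{I,i}$ at the end of $J$. Define

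$$Z_{I,i}=\sum_J\xi_J,\qquad \xi_J=(2\chi_J-1)\langle a,\Delta_J\rangle+2\chi_JZ_{J,i'}+\eta_J.$$

If $I$ is tame, so is every child. By (4) for $J$, and because $\Lambda_k$ divides $\Lambda_{k+1}$, both forms of the update add $\langle a,Y_J\rangle+\xi_J$ modulo $\Lambda_k$. This proves (4) for $I$.

Each of the three terms of $\xi_J$ has mean zero given $\mathcal F_J$. The first does by (iii), the second by (3) for $J$, and the third because rounding is unbiased. So the $\xi_J$ are martingale differences, which proves the first part of (3).

By (ii), the induction hypothesis and $\delta_k\le r_{k+1}$,

$$(\mathbf E\xi_J^2)^{1/2}\le6\lambda_{k+1}r_{k+1}+2r_{k+1}+r_{k+1}\le\frac{7\lambda_{k+1}^2}{L_{k+1}}.$$

There are $F_{k+1}=\lambda_{k+1}^4$ children, so

$$\mathbf EZ_{I,i}^2\le\frac{49F_{k+1}^2}{L_{k+1}^2}=\frac{49}{L_k^2}\le r_k^2.$$

*Step 3: decoding.* We drop the subscripts $k$ and $I$ where no confusion arises. If $I$ is tame, then $Y\in S_k$. Let $z_0\in\mathcal N$ be nearest to $Y$, so that $\|Y-z_0\|\le r$. Say that a probe $a$ is *blind* to $z\in\mathcal N\setminus\{z_0\}$ if

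$$|\langle a,z-z_0\rangle|_k\le\|z-z_0\|/\lambda.$$

We have $\|z-z_0\|\le\Lambda$. By unimodality, a standard normal variable reduced modulo a period of at least 1 has density at most $(2\pi)^{-1/2}+1<1.5$. By (i), given $Y$ and tameness, the fresh probes are thus independently blind to $z$, each with probability at most $3/\lambda$.

Let $E$ be the event that $I$ is tame and at least half of the fresh probes are blind to some $z$. Then

$$\Pr(E)\le|\mathcal N|\,2^M(3/\lambda)^{M/2}\le|\mathcal N|\lambda^{-M/4}\le\lambda^{-210}\le L^{-10}.$$

Suppose $I$ is tame and $E$ fails. Using the minimality of $\hat Y$ and then (4),

$$\frac{M\|\hat Y-z_0\|^2}{2\lambda^2}\le\sum_{i\le M}|\langle a_i,\hat Y-z_0\rangle|_k^2\le4\sum_{i\le M}|c_i-\langle a_i,z_0\rangle|_k^2\le8\sum_{i\le M}\big(Z_i^2+\langle a_i,Y-z_0\rangle^2\big).$$

Taking expectations with (3) and (i) gives

$$\mathbf E\big[\|\hat Y-z_0\|^2;\ I\text{ tame}\big]\le32\lambda^2r^2+\Lambda^2L^{-10}\le33\lambda^2r^2.$$

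Therefore $(\mathbf E\|\Delta_I\|^2)^{1/2}\le\sqrt{33}\,\lambda r+r\le6\lambda r$, which completes the induction. ∎

For the next lemma, let $I$ be a node at level $k-1$. Write $Y_1,\dots,Y_{F_k}$ for the sums over its children, and put $X_j=Y_1+\dots+Y_j$. Let $\hat X_j$ be the value of $\hat X_I$ after $j$ children have ended. Define

$$D_I=\phi_{k-1}(Y_I)-\sum_j\langle\nabla\phi_{k-1}(\hat X_{j-1}),Y_j\rangle-\sum_j\phi_k(Y_j).$$

**Lemma 3.** *On every run of Algorithm 1,*

$$D_I\le2^{k+1}\sum_j\|\hat X_{j-1}-X_{j-1}\|^2\qquad\text{and}\qquad D_I\le L_k\lambda_k-\sum_j\|Y_j\|.$$

**Proof.** Put $e=\|\hat X_{j-1}-X_{j-1}\|$. Integrating along the segment from $X_{j-1}$ to $X_j$ gives

$$\phi_{k-1}(X_j)-\phi_{k-1}(X_{j-1})-\langle\nabla\phi_{k-1}(\hat X_{j-1}),Y_j\rangle\le\int_0^{\|Y_j\|}\min\big(\alpha_{k-1}(s+e),\,2\cdot4^{k-1}\big)\,ds.$$

Since $\alpha_k-\alpha_{k-1}=2^{-k}$, the integrand is at most $\min(\alpha_ks,4^k)+(2e-2^{-k}s)_+$. The integral is thus at most $\phi_k(Y_j)+2^{k+1}e^2$. Summing over $j$ proves the first bound.

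For the second, each of the first two terms of $D_I$ is at most $4^{k-1}\sum_j\|Y_j\|$. Also $\phi_k(Y_j)\ge4^k\|Y_j\|-16^k/2$. Hence

$$D_I\le F_k16^k/2-2\cdot4^{k-1}\sum_j\|Y_j\|,$$

and (2) finishes the proof. ∎

**Lemma 4.** *Let $\mathcal G\subset\mathbb R^d$. There is a countable symmetric family of vectors, called atoms, with positive integer sizes $|u|$ and the following properties.*

1. *Every atom satisfies $\|u\|^2\le\delta^2|u|$.*
2. *Every $g\in\mathcal G$ equals $\sum_uc_uu$ for some $c_u\ge0$ with $\sum_uc_u|u|\le C\rho/\delta$.*
3. *A buffer of total size at most $d$, with no opposite pairs, can be stored in $4d$ bits.*

**Proof.** We use two published theorems.

- Bednorz and Latała (2014) show that $\mathcal G\subset A_1+A_2$, where $\sup_{v\in A_1}\|v\|_1\le C\rho$ and the Gaussian width $\gamma=\mathbf E\sup_{v\in A_2}\langle a,v\rangle$ is at most $C\rho$.
- Talagrand (1987) shows that $A_2-A_2\subset C\gamma\,\overline{\rm conv}\{\pm v_j:j\ge1\}$ for some vectors with $\|v_j\|\le(\log 2j)^{-1/2}$.

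Put $m_j=2\lfloor\log j\rfloor+2$. After changing $C$, we may assume $\|v_j\|\le m_j^{-1/2}$. Since $\mathcal G=\frac12(\mathcal G-\mathcal G)$, every $g\in\mathcal G$ can be written as $g'+\sum_j\theta_jv_j$ with $\|g'\|_1+\sum_j|\theta_j|\le C\rho$.

Take as atoms $\pm\delta e_i$, of size 1, and $\pm\delta m_jv_j$, of size $m_j$. Properties 1 and 2 follow.

For property 3, write the multiplicity of each coordinate atom in unary, with a terminator and, if it is nonzero, a sign. Then list the other atoms, each as a sign and the Elias gamma code of $j$, which together take $m_j$ bits. The string has length at most $3d$, and there are fewer than $2^{4d}$ such strings. ∎

**Proof of Theorem 2.**

*Memory.* At most one node per level is open at a time. By Lemma 1, the vectors $\hat X_I$ jointly take at most $2^{31h}$ values, and they determine the play.

A counter at level $k$ takes $6\ell_k+1$ bits. By (2),

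$$s_k\ell_k\le M_k\ell_k+\tfrac58s_{k-1}\ell_{k-1}\quad(k\ge2),\qquad M_k\ell_k\le842\ell_k+84\log|\mathcal N_k|\quad(k\ge1).$$

Also $s_1=M_1$ and $\sum_k\ell_k\le6\log n$. So the counters and the clock take $O(h+\log n)$ bits. Finally, $G$ contains a segment of length $2\sigma$. This gives $h\ge\log\sigma\ge1$, and hence $\log n=O(h)$.

*Regret.* Let $Y=\sum_ty_t$. Summing over all internal nodes, the terms $D_I$ telescope:

$$\sum_ID_I=\phi_0(Y)+\sum_t\langle x_t,y_t\rangle-\sum_t\phi_K(y_t).$$

We have $\phi_0(Y)\ge\|Y\|-\frac12$ and $\sum_t\phi_K(y_t)\le\sum_t\|y_t\|^2\le1$. Therefore

$$\max_{u\in B}\sum_t\langle y_t,x_t-u\rangle\le\frac32+\sum_ID_I.\tag{5}$$

Call an internal node *good* if all its children are tame, and *bad* otherwise. Call it *critical* if it has a large child. Every critical node is bad, and every bad node is critical or is an ancestor of a critical node.

Apply the second bound of Lemma 3 to all bad nodes. At a critical node of level $k-1$, the negative term has magnitude greater than $L_k^2\ge\sum_{i\le k}L_i\lambda_i$. This covers the positive terms of that node and of all its ancestors. So the bad nodes contribute at most 0 to (5).

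Now let $I$ be a good node at level $k-1$. Its prefix sums $X_j$ lie in $G/L_{k-1}$. For $k\ge2$ they also have norm at most $L_k^3\le L_{k-1}^4$. Thus $X_j\in S_{k-1}$ for every $k\ge1$. Projection onto $S_{k-1}$ cannot increase the distance to $X_j$, so

$$\|\hat X_j-X_j\|\le\sum_{J\text{ child of }I}\big(\|\Delta_J\|+r_{k-1}\big).\tag{6}$$

For $k\ge2$ we have $r_{k-1}\le\lambda_k^5/L_k$. By Lemma 2, the right side of (6) then has root mean square at most $2\lambda_k^9/L_k$. Level $k-1$ has $L_k$ children in total. By the first bound of Lemma 3, the expected contribution of its good nodes is at most

$$2^{k+1}L_k\cdot\frac{4\lambda_k^{18}}{L_k^2}\le2^{k+3}\lambda_k^{-2}.$$

These bounds sum to less than 1. For the root, the right side of (6) has root mean square at most $2L_1$, so the contribution is at most $16L_1^3$. Since $L_1\le2^{1000}$, the expectation of (5) is bounded by a universal constant. ∎

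**Proof of Theorem 1(a).** Let $C_1\ge1$ be the constant of Theorem 2. Rescale $w$ and $f$ so that $R=1$ and $\epsilon=C_1+5$.

*Step 1: reduction to Theorem 2.* Choose a maximal subset $\mathcal P\subset\mathcal G$ that has pairwise distances greater than 1 and contains a vector of norm $\sigma$. It is finite by compactness. Let $\pi(g)$ be the point of $\mathcal P$ nearest to $g$, so that $\|g-\pi(g)\|\le1$.

Let $V$ be the span of $\mathcal P$, let $B_V=B\cap V$, and let $\mathcal G'={\rm conv}(\pm\mathcal P)$. Apply Theorem 2 in $V$ with $G=2\mathcal G'$. Note that $|\mathcal P|\le2^h$.

For $x\in V$, let $\psi(x)=\min_{w\in B_V}\|x-w\|_{\mathcal G'}$, and let $w(x)$ be a minimizer. The function $\psi$ is convex and 1-Lipschitz in $\|\cdot\|_{\mathcal G'}$, so it has a subgradient $\psi'(x)\in\mathcal G'$.

When the learner plays $x_t$, query the oracle at $w_t=w(x_t)$ and give the learner $g_t=\pi(\tilde g_t)+\psi'(x_t)\in G$. Let $u\in B_V$ be the orthogonal projection of $w^*$ onto $V$. Since $\psi(u)=0$,

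$$\begin{aligned}\langle\tilde g_t,w_t-w^*\rangle&\le2+\langle\pi(\tilde g_t),w_t-u\rangle\\&\le2+\langle\pi(\tilde g_t),x_t-u\rangle+\psi(x_t)\\&\le2+\langle g_t,x_t-u\rangle.\end{aligned}$$

Stop at a uniformly random time $\tau\le n$, which we include in the tape, and return $w_\tau$. By convexity and Theorem 2, the expected gap is at most $C_1+2$.

*Step 2: removing the tape.* Let $\mathcal X$ be the set of possible plays, so $|\mathcal X|\le2^{31h}$. For a fixed tape, the expected gap depends on the problem only through two finite tables:

- the probabilities that $\pi(\tilde g)=z$ for a query at $w(x)$, where $z\in\mathcal P$ and $x\in\mathcal X$;
- the gaps $f(w(x))-f(w^*)\in[0,2\sigma]$, where $x\in\mathcal X$.

Suppose two problems have probabilities within $1/(n\sigma|\mathcal P|)$ of each other and gaps within 1. For any tape, their trajectories are then within total variation distance $1/(2\sigma)$, so their expected gaps differ by at most 2. Discretizing the tables gives $\exp(2^{O(h)})$ admissible problems such that every admissible problem is this close to one of them.

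Draw $2^m$ independent tapes. By Hoeffding's inequality, for each representative problem, the average of the expected gaps over these tapes exceeds $C_1+3$ with probability at most $\exp(-2^m/(2\sigma^2))$. For some $m=O(h)$, a union bound gives a single list of tapes that works for all representatives.

Put this list in the program. The optimizer draws a random index into the list and stores it in $m$ bits. Its expected gap on every admissible problem is at most $C_1+5=\epsilon$. It makes $O(\sigma^2)$ queries and uses $O(h)$ bits.

*Step 3: comparing $h$ with $H$.* Let $N(A,A')$ be the least number of translates of $A'$ that cover $A$. The duality theorem of Artstein, Milman and Szarek (2004) gives universal constants $c,\beta>0$ such that

$$\log N(A,B_V)\le\beta\log N(B_V,cA^\circ)$$

for every symmetric convex body $A\subset V$ with polar $A^\circ$. Hence

$$h\le\log N(4\mathcal G',B_V)\le\beta\log N\big(B_V,\tfrac c4(\mathcal G')^\circ\big)\le\beta H(c/4).$$

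For the last inequality, project the centers of a cover of $B$ onto $V$ and use $\mathcal G'\subset\mathcal G\cap V$. Since $\epsilon$ is a universal constant in these units, undoing the rescaling proves (a). ∎

**Proof of Theorem 1(b).** Let $U\subset RB$ be a maximal set with pairwise $\|\cdot\|_{\mathcal G}$-distances greater than $4\epsilon$. Then $\log|U|\ge H(4\epsilon)$. For each $u\in U$, the function $f_u(w)=\|w-u\|_{\mathcal G}$ with exact subgradients is admissible. By Markov's inequality, the output is within $2\epsilon$ of $u$ with probability at least $1/2$.

These target sets are disjoint, and the law of the output is determined by the final state. So each of the $2^m$ states contributes at most 1 to the sum of the success probabilities over $u$. This gives $2^m\ge|U|/2$.

For the query bound, choose $v\in\mathcal G$ with $\|v\|=\sigma$, and let $\theta=4\epsilon/(R\sigma)\le1/2$. For $s\in\{-1,1\}$, take $f(w)=s\theta\langle v,w\rangle$, with an oracle that returns $\pm v$ and has mean $s\theta v$. Any output with $s\langle v,\hat w\rangle\ge0$ has gap at least $4\epsilon$, so the optimizer identifies $s$ with probability at least $3/4$.

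One sample has Kullback–Leibler divergence at most $4\theta^2$ nats between the two cases. With $T$ queries, Pinsker's inequality gives $1/2\le\sqrt{2T\theta^2}$. Hence $T\ge R^2\sigma^2/(128\epsilon^2)$. ∎

**Proof of Theorem 3.** The memory bound is property 3 of Lemma 4. Given $\tilde g$, the sum of the inserted atoms has mean $-\alpha\tilde g$. By properties 1 and 2, its total variance is

$$\alpha\sum_uc_u\|u\|^2\le C\alpha\delta\rho.$$

So the iterate $x^+$ after insertion satisfies

$$\mathbf E\|x^+-w^*\|^2\le\mathbf E\|x-w^*\|^2-2\alpha\,\mathbf E[f(x)-f(w^*)]+\alpha^2\sigma^2+C\alpha\delta\rho.$$

Clipping does not increase the distance to $w^*$, and rounding adds at most $\delta^2d/4$ to its expected square. Each rounding removes more than $d$ units of size from the buffer, while each step inserts at most $C\alpha\rho/\delta$ units in expectation. Over $T$ steps, the roundings therefore add at most $CT\alpha\delta\rho/4$ in total. Summing over the steps and dividing by $2\alpha T$ proves the theorem. ∎
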